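# When Cleaning Never Hurts: A Characterization for Training Data with Inspected Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data enhancing presumes that undoing an attack on training data cannot lower accuracy. This paper determines when some learner makes that presumption true. We consider binary classification of i.i.d. tuples over countable domains. An attacker rewrites labels and imperceptible attributes, tuple by tuple, but cannot touch inspected attributes. Its power plus the error of the best classifier in a class $\mathcal H$ is at most $1/2-\varepsilon$, where $\varepsilon\le 1/8$. A cleaning tool then restores each tuple independently with probability $r$.

We prove that $\mathcal H$ has an $\varepsilon$-accurate learner whose expected accuracy is nondecreasing in $r$ if and only if a combinatorial parameter $d$, its *aligned dimension*, is finite. This parameter depends on which attributes are inspected, and lies between the VC and Littlestone dimensions. If $d$ is finite, the learner draws a random number of tuples with mean $\mathrm{poly}(d,1/\varepsilon)$; with a fixed number $n$ of tuples, cleaning costs at most $\exp(-n^{\Omega(1)})$. If $d$ is infinite, a complete and correct repair can cost every $\varepsilon$-accurate learner $\Omega(1/n)$. The results are statistical, and we do not claim computational efficiency.

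## 1 INTRODUCTION

An attacker who poisons a table prefers the attributes that nobody checks. The data enhancing framework of [1] responds by repairing such values before training. It argues that repair improves robustness at no cost in accuracy, because it moves the training distribution toward the true one. With finite data, this argument does not suffice.

**Example 1:** A bank's applicants are low risk exactly when their savings are at least 50. A learner approves everyone whose savings reach the smallest amount found in a low-risk training tuple. An attacker overwrites the savings of a few low-risk tuples with 50. The learner now finds the exact rule, and restoring the true values makes it worse. □

One may blame this on the learner. That raises three questions.

*(1) Existence.* Does every learnable class have some accurate learner for which cleaning never hurts?

*(2) Inspection.* Some attributes are verified and cannot be attacked. How does the answer depend on which ones they are?

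*(3) Cost.* How much data does such a learner need, and how robust is it while the attack is still present?

**Contributions & Organization.** We answer these questions for independent per-tuple attacks of bounded power, and for tools that restore a random share of the tuples.

*(1) A characterization* (Section 2). Cleaning can be made harmless exactly when the aligned dimension is finite. For linear classifiers, one imperceptible numeric attribute with an infinite domain makes the dimension infinite. For decision trees of bounded size it is finite, even over infinite domains, provided that imperceptible attributes are tested only for equality.

*(2) A framework* (Section 3). We build a random pool of classifiers from inspected values alone, so that neither the attack nor the repair affects it. The best member of the pool is monotone under cleaning.

*(3) Completing a pool* (Section 4). The pool may have infinitely many nearly optimal members. We remove this obstacle by *adding* members. This handles the mixed case, in which the class has infinite Littlestone dimension and the attackable attributes have infinite domains.

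*(4) Finite tables* (Section 5). We give a learner of polynomial expected sample size whose expected prediction equals exactly that of the best member.

Section 6 reviews related work and Section 7 concludes. The appendices contain the deferred proofs.

## 2 PROBLEM AND CHARACTERIZATION

### 2.1 Accuracy and Harm

*Tuples.* Consider a schema $(A_1,\dots,A_k,Y)$ with countable attribute domains and $Y\in\{-1,1\}$. In [1], attribute $A_j$ is checked with probability $v_j$ and attacked with probability $1-v_j$. We call $A_j$ *inspected* if $v_j=1$, and *imperceptible* otherwise. An attribute vector is $x=(w,z)\in X=W\times Z$, where $w$ is its inspected part. The *inspected marginal* of a distribution of tuples $(x,y)$ is the law of $w$.

*Classifiers.* A classifier $f:X\to[-1,1]$ predicts $1$ with probability $(1+f(x))/2$. Its *score* on a distribution $Q$ is $Q[f]=\mathbb E_Q[yf(x)]$, so its accuracy is $(1+Q[f])/2$. Fix a nonempty class $\mathcal H\subseteq\{-1,1\}^X$, and put
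$$V(Q)=\sup_{h\in\mathcal H}Q[h],\qquad \mathrm{opt}(Q)=(1-V(Q))/2 .$$
Throughout, $0<\varepsilon\le1/8$.

*Learners.* A learner $\mathcal M$ chooses a number $N$ before seeing any data, receives $N$ i.i.d. tuples, and returns a classifier. It may use private coins, including to choose $N$. Its *size* is $\mathbb E N$, which must be finite. It has *fixed size* if $N$ is constant.

Let $\mathcal M_Q$ be its expected output when the tuples come from $Q$. Its accuracy when trained on $Q$ and tested on $P$ is
$$\mathrm{acc}(\mathcal M,Q,P)=(1+P[\mathcal M_Q])/2 .$$
It is *$\varepsilon$-accurate* if $\mathrm{acc}(\mathcal M,P,P)\ge1-\mathrm{opt}(P)-\varepsilon$ whenever $\mathrm{opt}(P)\le 1/2-\varepsilon$.

*Attacker model.* An *attack of power $\lambda$* on $P$ is a joint law of two tuples $(t,t')$ with the same inspected part, such that $t\sim P$ and $\Pr[t\ne t']\le\lambda$. It is applied to each tuple independently, and may change the label. It is *admissible* if $\mathrm{opt}(P)+\lambda\le1/2-\varepsilon$. This parallels the bound $\lambda<1/2$ in [1].

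*Cleaning.* Let $Q_0$ be the law of $t'$. A tool of *recall* $r$ restores each tuple independently with probability $r$. The training tuples then have law
$$Q_r=rP+(1-r)Q_0 .$$

*Harm.* The *harm* of $\mathcal M$ is the supremum of $\mathrm{acc}(\mathcal M,Q_r,P)-\mathrm{acc}(\mathcal M,Q_{r'},P)$ over all $P$, all admissible attacks, and all $r\le r'$. A learner of harm $0$ is *safe*.

### 2.2 The Aligned Dimension

A *tree of depth $T$* assigns a point $x_u\in X$ to each $u\in\{-1,1\}^{<T}$. A class *shatters* the tree if, for every $y\in\{-1,1\}^T$, some member $h$ satisfies $h(x_{y_1\dots y_{i-1}})=y_i$ for all $i\le T$. The supremum of the depths of shattered trees is the Littlestone dimension, $\mathrm{Ldim}$ [17].

Call a tree *aligned* if any two points at the same depth have the same inspected part. The *aligned dimension* $d$ of $\mathcal H$ is the supremum of the depths of the aligned trees that it shatters.

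**Theorem 1:** *$\mathcal H$ has a safe $\varepsilon$-accurate learner if and only if $d$ is finite.* □

This follows from Theorems 2 and 3 and Corollary 4(1) below.

**Theorem 2:** *Let $d$ be finite. There is a learner $\mathcal M$ of size $\mathrm{poly}(d,1/\varepsilon)$ such that, for all $Q,Q'$ with the same inspected marginal and $\mathrm{opt}(Q),\mathrm{opt}(Q')\le1/2-\varepsilon$,*

*(a) $\mathrm{acc}(\mathcal M,Q,Q)\ge\mathrm{acc}(\mathcal M,Q',Q)$, and*

*(b) $\mathrm{acc}(\mathcal M,Q,Q)\ge1-\mathrm{opt}(Q)-\varepsilon$.*

*Moreover, for every $\delta\in(0,1)$ there is an $\varepsilon$-accurate learner of fixed size $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$ and harm at most $\delta$.* □

The proof occupies Sections 3–5.

**Theorem 3:** *Let $n\ge1/\varepsilon$ and $d>\lceil16\varepsilon n\rceil$. For every $\varepsilon$-accurate learner of size at most $n$, there are a distribution $P$ with $\mathrm{opt}(P)\le2\varepsilon$ and an admissible attack of power at most $1/(4n)$ whose complete repair lowers the accuracy by at least $1/(34n)$.* □

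**Proof sketch:** Reveal a random branch of an aligned tree, one small block of tuples at a time. Each step is a weak attack. The learner cannot predict a new block at the step where it appears, yet it must be accurate on the completed branch. Hence some later attack improves its accuracy on an earlier distribution. See Appendix A. □

Thus a safe $\varepsilon$-accurate learner needs size $\Omega(d/\varepsilon)$ once $d>16$. For given $\mathcal H$ and $\varepsilon$, the least harm of an $\varepsilon$-accurate learner of fixed size $n$ is either at most $\exp(-n^{\Omega(1)})$ or $\Omega(1/n)$.

**Corollary 4:** *For the learner $\mathcal M$ of Theorem 2 and every admissible attack, the following hold.*

1. *$\mathrm{acc}(\mathcal M,Q_r,P)$ is nondecreasing in $r$.*
2. *$\mathrm{acc}(\mathcal M,Q_r,Q_0)$ is nonincreasing in $r$.*
3. *$\mathrm{acc}(\mathcal M,Q_r,P)\ge1-\mathrm{opt}(P)-2\lambda(1-r)-\varepsilon$.*
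4. *Complete repair is at least as good as any per-tuple rule that restores only selected cells.* □

**Proof:** All $Q_r$ have the same inspected marginal, and $\mathrm{opt}(Q_r)\le\mathrm{opt}(P)+\lambda$. For $r<r'$, put $g=\mathcal M_{Q_{r'}}-\mathcal M_{Q_r}$. Theorem 2(a) gives $Q_r[g]\le0\le Q_{r'}[g]$. The affine map $\rho\mapsto Q_\rho[g]$ is therefore nondecreasing. Hence $P[g]\ge0\ge Q_0[g]$, which proves (1) and (2).

Item (3) follows from Theorem 2(b), since the accuracies of any classifier on $P$ and $Q_r$ differ by at most $\lambda(1-r)$. For (4), a partly repaired attack is again admissible, so Theorem 2(a) applies. □

Items (1) and (3) establish, for this learner, the claim of [1] that repair serves both accuracy and robustness. Now read $Q_0$ as the law of attacked prediction tuples. Then (1) and (2) say that mixing more adversarial tuples into the training data trades accuracy for robustness monotonically.

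**Proposition 5:** *The aligned dimension has the following properties.*

1. *$\mathrm{VC}(\mathcal H)\le d\le\mathrm{Ldim}(\mathcal H)$. The first bound is an equality if all attributes are inspected, and the second if none is.*
2. *If $Z$ is finite, then $d=O(\mathrm{VC}(\mathcal H)\log(2+|Z|\,\mathrm{VC}(\mathcal H)))$.*
3. *For linear classifiers with an offset, $d=\infty$ if some imperceptible numeric attribute has an infinite domain.*
4. *Consider decision trees with at most $t$ tests, each either $A_j=c$, or $A_j\le c$ with $A_j$ inspected. They have $d=O(t\log(2kt))$.*
5. *There is a class of VC dimension $1$ with $d=\infty$ whose Littlestone dimension is at most $1$ on each set $\{w\}\times Z$.* □

The proof is in Appendix B. By (5), finiteness of $d$ cannot be decided by combining the VC dimension with the Littlestone dimension at each inspected value.

**Example 2:** Return to Example 1, with the class of all savings thresholds over an infinite domain. If savings are imperceptible, no $\varepsilon$-accurate learner is safe. If the bank verifies savings, a safe one exists. This remains true for trees of bounded size that also test an unverified employer name for equality. □

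*Remark.* Corollary 4(1) cannot be extended to arbitrary selective tools. Suppose that two members of $\mathcal H$ agree at $x_0$ and differ at $x_1$, and that these points share their inspected part. Give $x_1$ mass $\lambda/2$ and $x_0$ the rest.

Let the attacker turn all $x_1$-tuples into $x_0$-tuples, and an equal mass of $x_0$-tuples into $x_1$-tuples. The distribution is unchanged. Repairing only the second group removes $x_1$ from the table. For one of the two labels of $x_1$, the error then goes from at most $\varepsilon$ to at least $\lambda/4$.

## 3 A SAFE LEARNING FRAMEWORK

**Overview.** Suppose that a random pool of classifiers depends on $Q$ only through its inspected marginal. Selecting the member of highest true score $Q[f]$ then satisfies Theorem 2(a). The task is to reproduce this selection exactly, in expectation, from finitely many tuples. We do so in three steps.

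1. We enlarge the pool so that few members have nearly the highest score.
2. We rescale the members at random. The expected winner becomes almost an analytic function of these few scores, and can be estimated with exponentially small bias.
3. We cancel the remaining bias by a correction that is rarely invoked.

Step 1 fails with a small probability, which alone would spoil exactness. We therefore repeat Steps 1 and 2 at infinitely many levels. Once a level succeeds, no member added later can win.

**Parameters.** Let $s_1$ be an integer at least $C\max(d,1/\varepsilon)$, for a large absolute constant $C$, and let $s_{j+1}=2^{s_j^7}$. All numerical estimates below hold when $C$ is large enough. We have not optimized the exponents. At level $j$, write $s=s_j$ and
$$L=s^3,\quad b=s^{-5},\quad \nu=s^{-6},\quad\tau=s^{-10},\quad p=s^{15},\quad\delta_j=e^{-s^8}.$$

A *batch* of level $j$ consists of $s^{50}$ tuples from $Q$. It is *accurate* if its empirical distribution $\hat Q$ satisfies $|\hat Q[h]-Q[h]|\le s^{-19}$ for all $h\in\mathcal H$.

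Uniform convergence within $\alpha$, with failure probability $\beta$, holds with $O((\mathrm{VC}(\mathcal H)+\log(1/\beta))/\alpha^2)$ tuples [23, Theorem 6.8]. Since $\mathrm{VC}(\mathcal H)\le d\le s$, a batch is inaccurate with probability at most $e^{-s^{10}}$.

**Pools.** A *mixture* is a formal sum $\sum_i a_ih_i$ with finitely many terms, where $a_i\ge0$ and $h_i\in\mathcal H$. Its *weight* is $\sum_ia_i$. An accurate batch estimates its score within $s^{-19}$ times its weight.

A *pool* is a countable indexed family of mixtures. Distinct members may define the same function. Whenever we choose among countably many objects, we take the first in a fixed enumeration, so that all constructions are measurable.

## 4 COMPLETING A POOL

**Problem.** We are given a pool $\mathcal G$ of mixtures with $s$ terms and weight at most $1$, and the set $S\subseteq W$ of inspected parts of a batch. Shorter mixtures are padded with zero terms. Using only $\mathcal G$ and $S$, we want a larger pool with few nearly optimal members.

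**Approach.** On $S\times Z$, the class has small Littlestone dimension.

**Lemma 6:** *If $\mathcal H$ shatters a tree of depth $T$ with points in $S\times Z$, then $2^T\le(|S|T+1)^d$. In particular, $T<s^2$ when $|S|\le s^{50}$.* □

Consequently, any large family of members contains a subfamily that is almost unanimous at every point of $S\times Z$. We add its average, with a small bonus, so that a crowd of nearly optimal members would be beaten by its own average.

**Algorithm Complete.** Each member gets a *rank* and a *type* $(g,\alpha)$. Here $g:(S\times Z)\times[s]\to\{-1,1\}$ is its *trace*, and $\alpha\in[0,1]^s$.

1. Each $f=\sum_{i\le s}a_ih_i$ in $\mathcal G$ has rank $0$. Its trace is $g(x,i)=h_i(x)$, and $\alpha_i$ is $a_i$ rounded down to a multiple of $\tau/s$.
2. A *crowd* of rank $\ell$ is a set of between $s^2$ and $B=s^2\tau^{-L}$ members of rank $\ell$ with a common $\alpha$. We require that at every $(x,i)$, all but at most a $\tau$ fraction of them have the same trace value $g(x,i)$.
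3. A crowd of rank $\ell$ yields a *candidate* of rank $\ell+1$ and type $(g,\alpha)$, namely $1+b$ times its average.
4. For $\ell=0,1,\dots$ in turn, keep one candidate of each type that occurs. These are the members of rank $\ell+1$.

Let $\mathcal G^+$ consist of the members of all ranks.

**Lemma 7:** *(a) Each new member of $\mathcal G^+$ has at most $2^{s^7}$ terms. It equals $c\sum_{f\in\mathcal G}\pi_ff$, where $1\le c\le1+2s^{-2}$ and $\pi$ is a probability vector with all $\pi_f\le s^{-2}$.*

*(b) Suppose that the batch is accurate for $Q$, and that $\mu=\sup_{f\in\mathcal G^+}Q[f]\ge1/s$. Then at most $e^{s^4}$ members have score at least $(1-b/4)\mu$.* □

**The limit pool.** Choose a countable $\mathcal H_0\subseteq\mathcal H$ that realizes every labeling of a finite set realized by $\mathcal H$. It has the same value $V(Q)$ for every $Q$. Start with $\mathcal G_0=\{(1-\varepsilon)h:h\in\mathcal H_0\}$. At each level $j\ge1$, do the following.

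1. Draw a batch of level $j$, and use its inspected parts to form $\mathcal G_{j-1}^+$.
2. For each member $f$, draw an independent $\xi_{f,j}$ with $\Pr[\xi_{f,j}\le t]=\exp(-t^{-p})$ for $t>0$. Let $\bar\xi_{f,j}$ be its value clipped to $[e^{-\nu},e^{\nu}]$.
3. Multiply each $f$ by $\bar\xi_{f,j}$. The result is $\mathcal G_j$.

Members keep their identity from level to level, and their rescalings converge. Let $\mathcal G_\infty$ be the pool of all their limits.

Members of $\mathcal G_j$ have at most $s_{j+1}$ terms. Level $j$ multiplies the largest weight by at most $1+3s_j^{-2}$, so all weights stay at most $1-3\varepsilon/4$. Members of $\mathcal G_0$ keep weight at least $1-3\varepsilon/2$. Hence, if $V(Q)\ge\varepsilon$, the supremum of the scores in each of these pools is at least $\varepsilon/2\ge1/s_1$.

**Lemma 8:** *Suppose that $V(Q)\ge\varepsilon$ and that the batch used at level $j$ is accurate. Let $\mu=\sup_{f\in\mathcal G_{j-1}^+}Q[f]$. Then the score attains its maximum on $\mathcal G_\infty$. Every maximizer is the limit of some $f\in\mathcal G_{j-1}^+$ with $Q[f]\ge(1-b/16)\mu$.* □

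Lemmas 6–8 are proved in Appendix C.

**Analyses.** Almost surely, some batch is accurate. So when $V(Q)\ge\varepsilon$, a maximizer $f_Q\in\mathcal G_\infty$ exists almost surely. Define the *ideal classifier* $I(Q)=\mathbb E f_Q$.

Distributions $Q,Q'$ with the same inspected marginal induce the same law of $\mathcal G_\infty$, and on a common pool $Q[f_Q]\ge Q[f_{Q'}]$. Therefore, when $V(Q),V(Q')\ge\varepsilon$,
$$Q[I(Q)]\ge Q[I(Q')],\qquad Q[I(Q)]\ge V(Q)-3\varepsilon/2. \tag{1}$$
The second inequality compares $f_Q$ with the limits of the members of $\mathcal G_0$.

## 5 LEARNING FROM FINITE TABLES

**Problem.** The classifier $I(Q)$ involves true scores and infinitely many batches. We want a learner of finite size with $\mathcal M_Q=I(Q)$ whenever $V(Q)\ge2\varepsilon$.

**Algorithm Level$(j)$.** We first approximate $I(Q)$.

1. Build $\mathcal G_{j-1}^+$ as in Section 4.
2. Draw a fresh batch $\hat Q_0$ of level $j$. Let $\hat\mu=\sup_f\hat Q_0[f]$ and $\Lambda=\{f:\hat Q_0[f]\ge(1-b/8)\hat\mu\}$, where $f$ ranges over $\mathcal G_{j-1}^+$. If $\hat\mu<1/(2s)$ or $|\Lambda|>e^{s^4}$, return $0$.
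3. For $f\in\Lambda$, use private coins to form $\tilde f=f\prod_{i>j}\bar\xi_{f,i}$. For positive vectors $u\in\mathbb R^\Lambda$, define
$$\Psi(u)=\Gamma(1-1/p)\sum_{f\in\Lambda}\big(u_f/\|u\|_p\big)^{p-1}\tilde f .$$
4. Draw $q=s^9$ further batches $\hat Q_1,\dots,\hat Q_q$ of level $j$. Put $u^i=(\hat Q_i[\tilde f])_{f\in\Lambda}$ for $0\le i\le q$, and compute
$$Y=\sum_{m=0}^{q}\frac1{m!}D^m\Psi(u^0)\,[u^1-u^0,\dots,u^m-u^0].$$
5. Return $Y$, clipped pointwise to $[-1+\varepsilon/2,\,1-\varepsilon/2]$.

Let $J_j(Q)$ be the expected output.

**Lemma 9:** *If $V(Q)\ge\varepsilon$, then $\|J_j(Q)-I(Q)\|_\infty\le\delta_j$.* □

To cancel the bias, we need corrections that are small on every table, and not merely in expectation. Let $\mathcal P_n$ be the space of maps $F(Q)=\mathbb E_{Q^n}[a(t_1,\dots,t_n)]$, where $a$ is a uniformly bounded map into $\mathbb R^X$. Put $\|F\|=\sup_Q\|F(Q)\|_\infty$.

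**Lemma 10:** *Every $F\in\mathcal P_n$ has an unbiased estimator that uses $16n^4$ tuples and is always bounded in sup norm by $2\|F\|$.* □

Lemmas 9 and 10 are proved in Appendix D.

**Proof of Theorem 2:** Let $\theta_j=(2-2^{1-j})\varepsilon$. We define fixed-size learners recursively. The first is Level$(1)$. Learner $j+1$ draws a batch $\hat Q$ of level $j+1$ and tests whether $V(\hat Q)\ge(\theta_j+\theta_{j+1})/2$. If so, it runs Level$(j+1)$ on fresh tuples. Otherwise it runs learner $j$ on fresh tuples.

Learner $j$ needs at most $s_j^{60}$ tuples. Its expected output $R_j$ satisfies
$$R_{j+1}-R_j=\chi_j\,(J_{j+1}-R_j),$$
where $\chi_j(Q)$ is the probability of passing the test. We have $\chi_j\ge1-\delta_{j+1}$ when $V(Q)\ge\theta_{j+1}$, and $\chi_j\le\delta_{j+1}$ when $V(Q)<\theta_j$.

By Lemma 9, $\|R_j(Q)-I(Q)\|_\infty\le3\delta_j$ whenever $V(Q)\ge\theta_j$. Treating the cases $V(Q)\ge\theta_j$ and $V(Q)<\theta_j$ separately gives $\|R_{j+1}-R_j\|\le4\delta_j$. Lemma 10 then provides an unbiased estimator $U_j$ of this difference. It is bounded by $8\delta_j$ and uses $16s_{j+1}^{240}$ tuples.

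The learner $\mathcal M$ selects $j\ge1$ with probability $\pi_j=16\delta_j/\varepsilon$, and selects nothing with the remaining probability. It returns the output of Level$(1)$, plus $U_j/\pi_j$ if it selected $j$. The correction is bounded by $\varepsilon/2$, so the output is a classifier. The size of $\mathcal M$ is at most
$$s_1^{60}+\sum_{j\ge1}\frac{256}{\varepsilon}\,e^{-s_j^8}\,2^{240s_j^7}\le s_1^{60}+1 .$$

If $\mathrm{opt}(Q)\le1/2-\varepsilon$, then $V(Q)\ge2\varepsilon$, and $\mathcal M_Q=\lim_jR_j(Q)=I(Q)$. So (a) and (b) follow from (1).

For the fixed-size claim, also take $s_1\ge\log(1/\delta)$ and use Level$(1)$ alone. On such $Q$, its expected output is within $\delta_1\le\min(\delta,\varepsilon/2)$ of $I(Q)$. By (1) it is $\varepsilon$-accurate. Since $I$ is monotone under cleaning, by the proof of Corollary 4, its harm is at most $\delta$. □

## 6 RELATED WORK

**Data cleaning for ML.** The attacker model and the question come from [1], which also shows that choosing the best repairs is NP-hard for a suitably constructed learner. ActiveClean [14] observes that partly cleaned data can mislead training. CleanML [16] measures the effects of cleaning empirically.

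**Monotonicity and distribution shift.** Bousquet et al. [2] convert any classification learner into one whose risk is monotone in the *amount* of data. González and Abu-Mostafa [7] and Medvedev et al. [19] show that a mismatched training distribution can beat the matched one. The effect of adversarially inserted correct examples is studied in [9, 15].

**Techniques.** The proof of Theorem 3 adapts the be-the-leader argument [10]. Trees with a single instance per level appear in [8]; we constrain only part of each instance. Lemma 6 follows Pajor's counting proof of Sauer's lemma and its analogue for trees [21].

The extraction of an almost unanimous subfamily is due to Malliaris and Shelah [18], and our ranks imitate the Cantor–Bendixson rank. Short lists of canonical hypotheses are central to private learning of Littlestone classes [3, 6]. For recent advances see [20] and [24]; the latter also ranks predictors.

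Taylor estimation from independent batches is used in [12]. Exact simulation goes back to Bernoulli factories [11], which were applied to incentive compatibility in [4]. Randomized telescoping is used in [22], and with bounded outputs in [13]. Lemma 10 uses the polynomial argument of Ehlich and Zeller [5].

Our results depart from this work in three respects.

1. The quality of the data varies, rather than its amount, and learnability no longer suffices for monotonicity.
2. The lower bound covers all accurate learners, rather than given algorithms or learning curves.
3. The characterization holds for every set of inspected attributes. The construction applies to classes of infinite Littlestone dimension, and does not need to know the inspected marginal.

## 7 CONCLUSION

For admissible per-tuple attacks and random repair, the aligned dimension decides whether cleaning can be made harmless. When it is finite, a learner of polynomial expected size is at once accurate, robust and safe. When it is infinite, every accurate learner sometimes benefits from leaving an attack in place.

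We leave open whether harm exactly zero is always attainable at a fixed size when $d$ is finite. The optimal dependence on $d$ is also open, as is the design of efficient safe learners for concrete classes.

## A PROOF OF THEOREM 3

**Proof:** Let $T=\lceil16\varepsilon n\rceil\le17\varepsilon n$ and $\alpha=4\varepsilon/T\le1/(4n)$. Take a shattered aligned tree of depth $T+1$, with root $x_*$. Below the root's edge labeled $1$ lies a tree $(x_u)$ of depth $T$. Let $w_1,\dots,w_T$ be the inspected parts of its levels.

*Distributions.* For $y\in\{-1,1\}^t$ with $0\le t\le T$, let $P_y$ consist of:

- mass $1-4\varepsilon$ on $(x_*,1)$;
- for each $i\le t$, a block of mass $\alpha$ on $(x_{y_1\dots y_{i-1}},y_i)$;
- for each $t<i\le T$, a block of mass $\alpha$ on a fixed point with inspected part $w_i$, carrying a uniformly random label.

Shattering gives $\mathrm{opt}(P_y)\le2\varepsilon$, and $\mathrm{opt}(P_y)=0$ when $t=T$.

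*Attacks.* For $t<T$ and $c\in\{-1,1\}$, rewriting block $t+1$ turns $P_y$ into $P_{yc}$. Since the tree is aligned, this is an attack of power $\alpha$. It is admissible, because $2\varepsilon+\alpha\le9\varepsilon/4\le1/2-\varepsilon$. Let $\Delta$ be the largest loss of accuracy caused by completely repairing one of these finitely many attacks.

*Scores.* Write $f_y=\mathcal M_{P_y}$. A randomly labeled block contributes $0$ to every score. Hence
$$P_{yc}[f_{yc}]=P_y[f_{yc}]+\alpha c\,f_{yc}(x_y)\le P_y[f_y]+2\Delta+\alpha c\,f_{yc}(x_y).$$

The tables for $c=1$ and $c=-1$ can be coupled to agree unless a tuple falls in block $t+1$. This has probability at most $\alpha n$. So the last term, averaged over $c$, is at most $\alpha^2n$.

Let $g_t$ be the average of $P_y[f_y]$ over $y\in\{-1,1\}^t$. Then $g_{t+1}\le g_t+2\Delta+\alpha^2n$. Also $g_0\le1-4\varepsilon$, while accuracy of the learner gives $g_T\ge1-2\varepsilon$. Therefore
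$$2\varepsilon\le2T\Delta+T\alpha^2n\le2T\Delta+\varepsilon ,$$
and $\Delta\ge\varepsilon/(2T)\ge1/(34n)$. □

## B PROOF OF PROPOSITION 5

**Proof:** (1) A shattered set gives a shattered tree with one point per level, which is aligned. If all attributes are inspected, every aligned tree has this form. If none is, every tree is aligned.

(2) An aligned tree of depth $T$ has at most $|Z|T$ distinct points. If it is shattered, Sauer's lemma gives $2^T\le(|Z|T+1)^{\mathrm{VC}(\mathcal H)}$.

(3) Fix the other attributes, and perform binary search on $2^T$ values of the numeric one. This gives an aligned tree of depth $T$ that thresholds shatter.

(4) Fix a shattered aligned tree of depth $T$. For each branch, take a decision tree that realizes it. Record its shape, its leaf labels, and the kind and attribute of each test. For a test $A_j\le c$, record how many of the $T$ levels pass it; this determines which levels do. For a test $A_j=c$, record the first level at which the branch passes it, if any.

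The record determines the branch from the top down, since the constant of an equality test can be read from the first point that passes it. Hence $2^T\le8^{t+1}(2k(T+1))^t$.

(5) Let $W$ be the positive integers and $Z$ the finite bit strings. For each infinite bit string $\omega$, let $h_\omega(w,z)=1$ exactly when $z$ is the length-$w$ prefix of $\omega$.

For fixed $w$, each classifier has one positive point, so the Littlestone dimension there is at most $1$. For any two points, the sets of strings $\omega$ that label them positively are nested or disjoint, so the VC dimension is $1$.

Finally, at level $i$ query $(i,z1)$, where $z$ is the prefix determined by the earlier answers. This gives shattered aligned trees of every depth. □

## C PROOFS FOR SECTION 4

**Proof of Lemma 6:** Let $\mathcal K\subseteq\mathcal H$, and let $\mathbf w$ be a finite sequence in $W$. Let $\phi(\mathcal K,\mathbf w)$ count the index sets $I$ for which $\mathcal K$ shatters an aligned tree whose levels have inspected parts $(w_i)_{i\in I}$, in order. The empty set counts when $\mathcal K\neq\emptyset$.

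Suppose that a point with inspected part $w$ splits $\mathcal K$ into $\mathcal K_+$ and $\mathcal K_-$. An index set counted for either part is counted for $\mathcal K$. One counted for both can also be extended by a leading $w$. Thus
$$\phi(\mathcal K,(w,\mathbf w))\ge\phi(\mathcal K_+,\mathbf w)+\phi(\mathcal K_-,\mathbf w).$$

Let $\mathbf w^T$ list $S$ in full $T$ times. It contains $(w,\mathbf w^{T-1})$ as a subsequence for every $w\in S$. By induction, a class that shatters a tree of depth $T$ in $S\times Z$ has $\phi(\cdot,\mathbf w^T)\ge2^T$.

Every counted set has size at most $d$, so $2^T\le(|S|T+1)^d$. This fails for $T=s^2$ when $d\le s$ and $|S|\le s^{50}$. □

**Proof of Lemma 7:** Let $\mathcal C$ be the class of all functions $(x,i)\mapsto h_i(x)$ on $(S\times Z)\times[s]$, with $h_1,\dots,h_s\in\mathcal H$. The Littlestone dimension equals the optimal online mistake bound [17]. Learning each coordinate $i$ separately and applying Lemma 6 gives $\mathrm{Ldim}(\mathcal C)\le L$.

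*Ranks.* Let $g$ be the trace of a member of rank $\ell$, and let $E$ be a set of at most $L+1$ points of $(S\times Z)\times[s]$. Let $\mathcal C_{g,E}$ consist of the functions in $\mathcal C$ that agree with $g$ on $E$. We claim that

- (i) $\mathcal C_{g,E}\ne\emptyset$; and
- (ii) if $\ell\ge1$ and $|E|\le L+2-\ell$, then $\mathrm{Ldim}(\mathcal C_{g,E})\ge\ell-1$.

We use induction on $\ell$. Rank $0$ is immediate. For $\ell\ge1$, since $|E|\tau\le1/2$, at least half of the defining crowd agrees with $g$ on $E$. This proves (i), and also (ii) for $\ell=1$.

For $\ell\ge2$, the members of the crowd have positive rank and a common $\alpha$, so their traces are distinct. Take two that agree with $g$ on $E$, and a point $e$ at which they differ. Apply (ii) to each with $E\cup\{e\}$. Both restrictions of $\mathcal C_{g,E}$ at $e$ have dimension at least $\ell-2$, which proves (ii).

By (ii) with $E=\emptyset$, no member has rank $L+2$. Hence all ranks are at most $L+1$. By (i), a tree of depth $L+1$ shattered by traces would be shattered by $\mathcal C$. Hence every set of traces has Littlestone dimension at most $L$.

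*Part (a).* A member or candidate of rank $\ell\ge1$ is $(1+b)^\ell$ times a convex combination of members of $\mathcal G$. The coefficients are at most $s^{-2}$ at rank $1$, and averaging preserves this bound. We have $(1+b)^{L+1}\le1+2s^{-2}$. The number of terms is at most $sB^{L+1}=2^{O(s^6\log s)}\le2^{s^7}$.

*Types nearly determine scores.* A member or candidate $f$ of rank $\ell$ and type $(g,\alpha)$ satisfies
$$\Big|(1+b)^{-\ell}f(x)-\sum_i\alpha_ig(x,i)\Big|\le(2\ell+1)\tau\qquad(x\in S\times Z).$$
Indeed, rounding costs at most $\tau$, and each averaging costs at most $2\tau\sum_i\alpha_i\le2\tau$.

Two candidates of the same rank and type thus differ by at most $4(2L+3)\tau$ on $S\times Z$, which contains the batch. Their weights are at most $2$. If the batch is accurate, their scores on $Q$ therefore differ by at most $(8L+16)\tau$.

*Part (b).* There are at most $(L+2)(s^{11}+1)^s$ pairs $(\ell,\alpha)$, and this number times $B$ is below $e^{s^4}$. So if (b) fails, some $B$ members with a common rank and a common $\alpha$ all have score at least $(1-b/4)\mu$.

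Suppose that some point splits the current family into two parts, each containing more than a $\tau$ fraction of it. The traces of one part have smaller Littlestone dimension; pass to that part. This can happen at most $L$ times. We end with a crowd, since its size is at least $\tau^LB=s^2$.

Its candidate has score at least $(1+b)(1-b/4)\mu\ge(1+b/2)\mu$. The member kept for that rank and type has score at least
$$\mu+b\mu/2-(8L+16)\tau>\mu,$$
because $b\mu\ge s^{-6}$ and $L\tau=s^{-7}$. This contradicts the definition of $\mu$. □

**Proof of Lemma 8:** Let $\Lambda^*$ consist of the members of $\mathcal G_{j-1}^+$ with score at least $(1-b/4)\mu$. By Lemma 7(b), $|\Lambda^*|\le e^{s^4}\le s_{j+1}$. In particular, some member has score exactly $\mu$. All remaining rescalings of a member multiply to a factor in $[e^{-2\nu},e^{2\nu}]$. So this member ends with score at least $e^{-2\nu}\mu$.

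For $i\ge j$, let $o_i$ be the supremum of $0$ and the scores of the members of $\mathcal G_i$ outside $\Lambda^*$. Then $o_j\le(1-b/4)e^\nu\mu$. All scores are at most $1$, so Lemma 7(a) gives
$$o_{i+1}\le(1+3s_{i+1}^{-2})\big(o_i+|\Lambda^*|s_{i+1}^{-2}\big)\le o_i+2/s_{i+1}.$$
Hence every member outside $\Lambda^*$ ends with score at most
$$(1-b/4)e^\nu\mu+4/s_{j+1}<e^{-2\nu}\mu.$$

The maximum is therefore attained, and only within the finite set $\Lambda^*$. Finally, $(1-b/16)e^{2\nu}<e^{-2\nu}$, so a member that starts below $(1-b/16)\mu$ cannot attain it. □

## D PROOFS FOR SECTION 5

**Proof of Lemma 9:** Couple Level$(j)$ with the construction of $\mathcal G_\infty$. Condition on everything used to build $\mathcal G_{j-1}^+$, on $\hat Q_0$, and on the variables $\xi_{f,i}$ with $f\in\mathcal G_{j-1}^+$ and $i>j$. The variables $\xi_{f,j}$ and the batches $\hat Q_1,\dots,\hat Q_q$ are independent of all these.

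Except with probability $2e^{-s^{10}}$, both $\hat Q_0$ and the batch used at level $j$ are accurate. Assume this. Then $\Lambda$ is contained in the set $\Lambda^*$ of the previous proof, and contains every member with score at least $(1-b/16)\mu$. In particular, the algorithm does not return $0$ in Step 2. Put $u_f=Q[\tilde f]>0$ for $f\in\Lambda$.

*The expected winner.* By Lemma 8, $f_Q=\bar\xi_{f,j}\tilde f$ for some $f\in\Lambda$ that maximizes $\bar\xi_{f,j}u_f$.

First omit the clipping. Then $\Pr[\max_f\xi_{f,j}u_f\le t]=\exp(-\|u\|_p^p\,t^{-p})$, so the maximum has mean $\Gamma(1-1/p)\|u\|_p$. Ties have probability zero, and differentiating in $u_f$ gives
$$\mathbb E\big[\xi_{f,j}\,\mathbf 1\{f\text{ wins}\}\big]=\Gamma(1-1/p)\,(u_f/\|u\|_p)^{p-1}.$$
So the expected unclipped winner is $\Psi(u)$.

Some variable indexed by $\Lambda$ is clipped with probability at most $2|\Lambda|e^{-p\nu}\le2e^{s^4-s^9}$. Also $\mathbb E\max_{f\in\Lambda}\xi_{f,j}^2=|\Lambda|^{2/p}\,\Gamma(1-2/p)\le2$. By Cauchy–Schwarz, the conditional mean of $f_Q$ is within $e^{-s^9/3}$ of $\Psi(u)$.

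*Derivatives.* Hölder's inequality gives
$$\Gamma(1-1/p)\sum_{f\in\Lambda}\big(u^0_f/\|u^0\|_p\big)^{p-1}\|\tilde f\|_\infty\le\Gamma(1-1/p)\,|\Lambda|^{1/p}(1-3\varepsilon/4)\le1-2\varepsilon/3. \tag{2}$$

Every $u^0_f$ is at least $1/(4s)$. Move each coordinate by a complex number of modulus at most $s^{-17}$. Its $p$-th and $(p-1)$-th powers then change by factors within $1/2$ of $1$, and so does the sum of the $p$-th powers. Hence, for each $x$, the function $\Psi(\cdot)(x)$ extends holomorphically to this polydisc, and by (2) has modulus at most $3$ there.

Apply Cauchy's formula to $\Psi(u^0+\sum_{i\le m}\zeta_i\mathbf v_i)$ on the circles $|\zeta_i|=s^{-17}/(m\|\mathbf v_i\|_\infty)$. Since $m^m/m!\le e^m$, this yields
$$\Big\|\frac1{m!}D^m\Psi(u^0)[\mathbf v_1,\dots,\mathbf v_m]\Big\|_\infty\le3\prod_{i\le m}\big(e\,s^{17}\|\mathbf v_i\|_\infty\big). \tag{3}$$

*Bias.* The vectors $u^1,\dots,u^q$ are independent with mean $u$. So the conditional mean of $Y$ is the degree-$q$ Taylor polynomial of $\Psi$ at $u^0$, evaluated at $u$. Since $\|u-u^0\|_\infty\le s^{-19}$, inequality (3) bounds the remainder by $3\sum_{m>q}(e/s^2)^m\le e^{-s^9}$.

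*Clipping the output.* If all $q$ batches are accurate, then (2) and (3) give
$$\|Y\|_\infty\le1-2\varepsilon/3+3\sum_{m\ge1}(2e/s^2)^m\le1-\varepsilon/2,$$
and no clipping occurs. The opposite event has probability at most $qe^{-s^{10}}$. On it, (3) still gives $\|Y\|_\infty\le3(q+1)(2es^{17})^q=e^{O(s^9\log s)}$. Thus clipping changes the mean by at most $e^{-s^9}$.

The total error is at most $4e^{-s^{10}}+e^{-s^9/3}+2e^{-s^9}\le\delta_j$. □

**Proof of Lemma 10:** For a bounded map $F$ on distributions, let $(E_mF)(Q)=\mathbb E\,F(\hat Q)$, where $\hat Q$ is the empirical distribution of $m$ tuples from $Q$. Clearly $\|E_mF\|\le\|F\|$.

For $F\in\mathcal P_n$, the value $F(\hat Q)$ averages $a(t_{\iota(1)},\dots,t_{\iota(n)})$ over all maps $\iota:[n]\to[m]$. Group these maps by the partition $\sigma$ of $[n]$ that they induce. This gives
$$E_mF=\sum_\sigma\frac{m(m-1)\cdots(m-|\sigma|+1)}{m^n}\,F_\sigma ,$$
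where $F_\sigma\in\mathcal P_n$ is obtained by identifying the arguments within each block.

Hence $E_mF\in\mathcal P_n$. Moreover, for fixed $Q$ and $x$, we have $(E_mF)(Q)(x)=\varphi(1/m)$ for a polynomial $\varphi$ of degree less than $n$. It satisfies $\varphi(0)=F(Q)(x)$, and $|\varphi(1/m)|\le\|F\|$ for all $m\ge1$.

Let $m_0=2n^2$, and let $K$ be the maximum of $|\varphi|$ on $[0,1/m_0]$. Markov's inequality states that a polynomial of degree at most $n$, bounded by $K$ on an interval of length $l$, has derivative bounded by $2n^2K/l$ there. So $|\varphi'|\le2n^2m_0K$ on this interval.

Each point of the interval lies within $1/(2m_0^2)$ of some $1/m$ with $m\ge m_0$. Therefore $K\le\|F\|+K/2$, that is, $K\le2\|F\|$. For $N=16n^4$, it follows that
$$|\varphi(1/N)-\varphi(0)|\le8n^4\|F\|/N=\|F\|/2 .$$

Thus $\mathrm{Id}-E_N$ maps $\mathcal P_n$ into itself with norm at most $1/2$. The series $G=\sum_{i\ge0}(\mathrm{Id}-E_N)^iF$ converges uniformly, with $\|G\|\le2\|F\|$, and telescoping gives $E_NG=F$. The required estimator is $G$ evaluated at the empirical distribution of $N$ tuples. □
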